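# Counting Stable Linear non-Gaussian Cyclic Models, Locally and Globally

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear non-Gaussian model with feedback is identified only up to an equivalence class, which on $d$ variables can have $d!$ members. The usual remedy is to keep the stable members. This leaves at most one when the cycles are disjoint, but little is known when they intersect. In this work, we determine the worst case on the factorial scale for two standard notions of stability, and find that they lie at opposite extremes. Some classes contain $(d-2\lceil\sqrt d\rceil)!$ stable members with different graphs. If stability is also required after interventions, every class contains only $(d!)^{o(1)}$ such members. This reduction is achieved by testing small subsystems, and the test can be run within the Markov blanket of a target. We also characterize the local models that ordinary stability can refute. For generic weights, it refutes none in which the target has a parent that is not also its child.

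## 1 INTRODUCTION

Feedback makes causal structure ambiguous even under strong parametric assumptions. In a linear non-Gaussian (LiNG) model, the data determine the equations but not which variable each equation governs (Lacerda et al., 2008). Recent work describes the resulting equivalence class graphically (Drton et al., 2025), resolves it by experiments (Sharifian et al., 2025), coarsens it (Madaleno et al., 2026), and extends it to latent variables (Dai et al., 2026). Dai et al. (2024) recover its restriction to one target from the target's Markov blanket. Li et al. (2026) give a constraint-based counterpart.

With observational data alone, the standard way to choose within the class is stability: an equilibrium should be reachable by the dynamics. When the cycles are disjoint, at most one member is stable (Lacerda et al., 2008), and its local part can be recognized locally (Dai et al., 2024). When cycles intersect, Dai et al. (2024) exhibit a class on three variables with two stable members, and argue informally that local data no longer reveal which members are stable. Disjoint copies of their example give $2^{\lfloor d/3\rfloor}$ stable members, far below the trivial bound $d!$.

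This raises a question that, to our knowledge, has not been studied: *how much of the ambiguity is stability guaranteed to remove, and how much of that can be done locally?* There are two natural readings. One requires only the observed system to be stable. The other requires the system to remain stable under every intervention, which Hyttinen et al. (2012) call asymptotic stability. The only nontrivial upper bound we know concerns the second reading. It is $(d!)^{1/2+o(1)}$, and follows from a theorem of Cibulka (2013) on permutations (see Section 4.2).

**Contributions.** We show that the largest possible number of stable members is $(d!)^{1-o(1)}$ under the first reading (Theorem 2) and $(d!)^{o(1)}$ under the second (Theorem 3). The upper bound holds for every graph and all weights, and it applies equally to the output of local discovery. We also give a necessary and sufficient condition for a local model to be compatible with a stable surrounding system (Theorem 1). All results concern population distributions. Proofs are in Appendix A.

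## 2 PROBLEM SETUP

### 2.1 Notation and the Goal

A LiNG model on the vertex set $[d]$ is
$$X=BX+E,$$
where $B$ has zero diagonal, $W=I-B$ is invertible, and the components of $E$ are independent and non-Gaussian. The graph has an edge $j\to i$ of weight $B_{ij}$ whenever $B_{ij}\ne0$. The *gain* of a directed cycle is the product of its weights.

The equivalence class $\mathcal B$ consists of the zero-diagonal matrices $I-PDW$, with $P$ a permutation matrix and $D$ an invertible diagonal matrix. These are the LiNG models on $[d]$ that generate the distribution of $X$ (Lacerda et al., 2008).

An intervention sets some rows of $B$ to zero. The nonzero eigenvalues that remain are those of the principal submatrix on the other vertices.

**Definition 1.** A square matrix is *stable* if its spectral radius is less than one. It is *interventionally stable* if all its principal submatrices are stable. It is *$s$-stable* if those of size at most $s$ are stable.

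Let $N_{\rm st}(d)$ and $N_{\rm int}(d)$ be the largest numbers of stable and of interventionally stable members in a class on $d$ variables. Our goal is to determine their growth.

### 2.2 Global and Local Models as Matchings

View a real matrix $W$ as a bipartite graph between rows and columns, with an edge for each nonzero entry. A *matching* $M=\{(r_a,c_a)\}_a$ is a set of nonzero entries, no two in the same row or column. It assigns equation $r_a$ to variable $c_a$. It therefore defines a zero-diagonal matrix
$$B^M_{ab}=-W_{r_a,c_b}/W_{r_a,c_a}\qquad(a\ne b).$$
We apply Definition 1 to $M$ through $B^M$. The members of $\mathcal B$ correspond to the perfect matchings of $W$. Their principal submatrices correspond to subsets of those matchings.

Fix a target $T$. For $B'\in\mathcal B$, let $L$ consist of $T$ and its children in the graph of $B'$. The *local model* of $B'$ is the list of equations of the vertices in $L$. Up to scaling, these are the rows of $W$ that are nonzero in column $T$, whichever $B'$ is chosen. The union $S$ of their supports is $T$ together with its Markov blanket. A local model is thus a matching of a fixed matrix with $|S|$ columns and at most $|S|$ rows. The Local ISA-LiNG algorithm of Dai et al. (2024) lists the local models from the distribution of $X_S$.

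## 3 ORDINARY STABILITY

We first ask which local models can be refuted by assuming that the whole system is stable. We then show that observing the whole system need not help much.

### 3.1 What Can Be Refuted Locally

For disjoint cycles, Dai et al. (2024, Corollary 1) discard a local model when the system induced on $S$ is unstable. Without disjointness, this rule can select the wrong answer.

**Example 1.** Consider the cycles $1\to2\to3\to1$ and $3\to4\to5\to3$, with gains $-0.8$ and $0.8$. Then $\det(I-uB)\equiv1$, so $B$ is nilpotent and hence stable. For $T=1$ we have $S=\{1,2,3\}$. Eliminating $X_4$ and $X_5$ changes the first gain to $-0.8/(1-0.8)=-4$. The rule therefore discards the true orientation and keeps its reversal, whose gain is $-1/4$. The only member of $\mathcal B$ with the reversed local model has a cycle of gain one through all five vertices. Its determinant is one, so it is unstable.

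The correct condition is much weaker. It excludes only those unstable modes that the rest of the system cannot influence.

**Definition 2.** The local model of $B'$ is *stabilizable* if the matrix $(\lambda I-B')_{L,S}$ has rank $|L|$ for every complex $\lambda$ with $|\lambda|\ge1$.

**Theorem 1 (Local content of stability).** *Suppose that the noises have densities, and let $B'\in\mathcal B$.*

1. *If the local model of $B'$ is not stabilizable, then no stable LiNG model, on any vertex set, contains its equations.*
2. *If it is stabilizable, then for every $\varepsilon>0$ one can add vertices to $B'$ to obtain a stable LiNG model with the same local model and the same Markov blanket of $T$. In this model, the distribution of the original variables is within $\varepsilon$ of that of $X$ in total variation.*

A stabilizable local model therefore cannot be refuted on grounds of stability at any sample size, unless the unobserved part of the system is restricted. The proof lets the added vertices act as a controller that leaves the equilibrium unchanged. This is the idea behind noninvasive feedback (Pyragas, 1992), and we use the observer form of the parametrization of Youla et al. (1976).

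**Corollary 1.** *For every graph and almost all edge weights, every local model in which $T$ has a parent that is not its child is stabilizable.*

For instance, both orientations of a single cycle of length at least three pass the test. Orienting that cycle locally relies on the assumption that no unseen cycle meets it.

### 3.2 Classes with Many Stable Members

Theorem 1 allows a different surrounding system for each local model. One might hope that a single, fully observed system could stabilize only a few of them. This is not so.

**Theorem 2 (Many stable members).** *For every $d\ge6$, there are a LiNG model on $d$ variables and a target such that $\mathcal B$ contains at least*
$$\big(d-2\lceil\sqrt d\rceil\big)!$$
*nilpotent members whose local models have pairwise different graphs. Consequently,*
$$N_{\rm st}(d)=d!\,\exp\!\big(-O(\sqrt d\log d)\big).$$

Each of these models reaches its equilibrium exactly within $d$ steps. Their stability also survives small changes in the weights, so it is not confined to a set of measure zero.

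The construction has a set of variables whose relabeling has the same effect as reordering the equations. Every such relabeling stays in the class and preserves the spectrum. About $2\sqrt d$ further variables suffice to prescribe that spectrum.

## 4 STABILITY UNDER INTERVENTIONS

Interventional stability does not give uniqueness either.

**Example 2.** Let
$$W=\begin{pmatrix}1&1&-1/2\\ 1/4&1&1\\ 1&1/4&1\end{pmatrix}.$$
Consider the diagonal matching and the matching $\{(1,2),(2,3),(3,1)\}$. In both models, the cycles of length two have gains $1/4$, $1/4$ and $-1/2$, and the characteristic polynomial is $z^3+31/32$. Both are thus interventionally stable. Disjoint copies give $N_{\rm int}(d)\ge2^{\lfloor d/3\rfloor}$.

Both models contain a cycle of gain $-1$. So the notion differs from the requirement that all gains have modulus below one, which does force uniqueness (Rothenhäusler et al., 2015).

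### 4.1 A Local Filter

Interventional stability passes to subsystems, and $B'_{L,L}$ is part of the local model. This suggests the following procedure.

> **Algorithm 1: Subsystem filter**
>
> **Input:** the local models of a target $T$, and an integer $s$.
>
> 1. For each local model, form the matrix $B'_{L,L}$ of direct effects among $T$ and its children.
> 2. Return the local models for which this matrix is $s$-stable.

The filter never discards the local model of an interventionally stable member. Our main result bounds what it keeps.

**Theorem 3 (Few members have stable subsystems).** *For every $\varepsilon>0$ there are integers $s$ and $m_0$ with the following property. If $m\ge m_0$, then every real matrix with at most $m$ rows and at most $m$ columns has at most $m^{\varepsilon m}$ matchings that are $s$-stable.*

Applying this to $W$, and to its rows that are nonzero in column $T$, gives the following.

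**Corollary 2.** *We have*
$$2^{\lfloor d/3\rfloor}\le N_{\rm int}(d)\le(d!)^{o(1)}.$$
*With $s$ and $m_0$ as in Theorem 3, Algorithm 1 returns at most $|S|^{\varepsilon|S|}$ local models whenever $|S|\ge m_0$.*

### 4.2 The Obstruction Behind the Bound

The two perfect matchings of a $2\times2$ matrix have reciprocal cycle gains, so at most one of them is stable. Hence no two $2$-stable members assign the same two equations to the same two variables in opposite ways. Cibulka (2013) showed that a family of permutations with this property has size at most $d^{d/2+o(d)}$.

Example 2 shows that this reasoning fails for longer cycles, since both orientations of a triangle can be stable. Other edges can cancel the effect of a large gain. We show that such cancellation cannot occur many times around the same vertices.

**Lemma 1 (Few strong cycles share a hub).** *For all $a,h\ge1$ there is an integer $t$ such that no interventionally stable zero-diagonal matrix contains the following configuration:*

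- *disjoint vertex sets $U,I_1,\dots,I_t$ with $|U|=a$ and $|I_j|=h$;*
- *for each $j$, a cycle inside $U\cup I_j$ that meets both sets and has gain of modulus at least one.*

Let $\Theta_{\ell,t}$ be the graph formed by $t$ internally disjoint paths of length $\ell$ between two vertices. Lemma 1 turns every copy of a suitable $\Theta_{\ell,t}$ into a constraint.

**Lemma 2.** *For every odd $\ell\ge3$ there is an integer $t\ge2$ such that, in any real matrix, every copy of $\Theta_{\ell,t}$ has a perfect matching that is not interventionally stable.*

For large $\ell$, these graphs occur in every bipartite graph with $m^{1+\varepsilon}$ edges on $2m$ vertices, once $m$ is large. The hypergraph container method converts this into the count in Theorem 3.

## 5 CONCLUSION

We have shown that two standard notions of stability differ as much as possible on the factorial scale. Ordinary stability may remove only $O(\sqrt d\log d)$ of the roughly $d\log_2 d$ bits needed to specify a member of the class. Stability under interventions always leaves $o(d\log d)$ bits, and the corresponding reduction is available within a Markov blanket. These are worst-case statements, and the constants in Theorem 3 come from compactness and are not explicit. Future work includes deciding whether $N_{\rm int}(d)=2^{O(d)}$ and whether $N_{\rm st}(d)/d!$ tends to zero.

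## A PROOFS OF MAIN RESULTS

### A.1 Results Used

Besides Ramsey's theorem, we use four published results.

**(R1)** (Fillmore, 1969.) A real matrix with trace zero is similar over $\mathbb R$ to a matrix with zero diagonal.

**(R2)** (Hautus, 1970.) For real matrices $B$ and $U$, there is a real $K$ with $B+UK$ stable if and only if no left eigenvector $y$ of $B$ with eigenvalue of modulus at least one satisfies $y^\top U=0$.

**(R3)** (Faudree and Simonovits, 1983.) A graph on $v$ vertices with no copy of $\Theta_{\ell,t}$ has at most $c_{\ell,t}\,v^{1+1/\ell}$ edges.

**(R4)** (The container theorem of Balogh et al., 2015, and Saxton and Thomason, 2015, in the formulation of Nenadov and Pham, 2025.) For all $s\in\mathbb N$ and $\kappa>0$ there are $C,\delta>0$ with the following property. Let $G$ be a finite set, let $1/|G|\le p\le1$, and let $\nu$ be a probability distribution on the $s$-element subsets of $G$. Suppose that
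$$\nu(\{M:F\subseteq M\})\le\kappa\,p^{|F|-1}/|G|\qquad\text{for every nonempty }F\subseteq G.$$
Then there are sets $G_F\subseteq G$, indexed by $F\subseteq G$, of size at most $(1-\delta)|G|$ such that the following holds. Every subset of $G$ that contains no member of the support of $\nu$ lies in $F\cup G_F$ for some $F$ with $|F|\le Cp|G|$.

For a matrix $B$ and a vertex set $Z$, write $\chi_Z(u)=\det(I-uB_{Z,Z})$. Expanding the determinant gives
$$\chi_Z(u)=\sum_{\mathcal C}\ \prod_{c\in\mathcal C}\big(-\operatorname{gain}(c)\,u^{|c|}\big),\tag{1}$$
where $\mathcal C$ ranges over the collections of disjoint cycles in $Z$. As formal power series,
$$\log\chi_Z(u)=-\sum_{k\ge1}\operatorname{tr}\big((B_{Z,Z})^k\big)\,u^k/k.\tag{2}$$

### A.2 Proof of Theorem 1

Suppose that $y^\top(\lambda I-B')_{L,S}=0$ with $y\ne0$ and $|\lambda|\ge1$. The equations of $L$ involve only variables in $S$. So $y$, padded with zeros, is a left eigenvector with eigenvalue $\lambda$ of any model containing those equations. This proves part 1.

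For part 2, let $A=(I-B')^{-1}$ and let $E'$ be the noise of $B'$. Let $U$ consist of the columns of the identity indexed by $[d]\setminus L$. Let $V$ consist of its rows indexed by $[d]\setminus\{T\}$.

Stabilizability and (R2) give a matrix $K$ with $B'+UK$ stable. A right eigenvector of $B'$ annihilated by $V$ is a multiple of $e_T$, so its eigenvalue is $B'_{TT}=0$. Applying (R2) to the transposes gives a matrix $G$ with $B'-GV$ stable.

Introduce new variable vectors $Y$ and $R$. With the abbreviation $Z=KY-KAGR$, consider
$$\begin{aligned}
X&=B'X+UZ+E',\\
Y&=B'Y+UZ+GV(X-Y)+E_Y,\\
R&=V(X-Y)+E_R.
\end{aligned}$$
No new vertex is a child of $T$ or a parent of a vertex in $L$. The local model and the Markov blanket are therefore unchanged. In the coordinates $(X-Y,R,Y)$, the coefficient matrix is block triangular with diagonal blocks $B'-GV$, $0$ and $B'+UK$. Hence it is stable.

The last two equations give $Y=A(UZ+GR-GE_R+E_Y)$, and so
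$$(I-KAU)Z=KA(E_Y-GE_R).$$
Here $\det(I-KAU)=\det(I-B'-UK)/\det(I-B')\ne0$. Thus $Z$ is a linear function of the new noises alone, and $X=A(E'+UZ)$.

It remains to remove self-loops among the new vertices. Append isolated vertices with self-loops of weight in $(-1,1)$ so that the block on all new vertices has trace zero. By (R1), a change of basis on the new coordinates makes the diagonal of this block zero. All the properties above are preserved.

In the new basis, give the new vertices independent noises that are uniform on $[-\eta,\eta]$. Then $UZ$ is independent of $E'$ and tends to zero uniformly as $\eta\to0$. Since $E'$ has a density and translation is continuous in $L^1$, the law of $E'+UZ$ tends to that of $E'$ in total variation. ∎

### A.3 Proof of Corollary 1

Fix a perfect matching. It determines the graph of $B'$. The nonzero weights of $B$ and of $B'$ are related by a rational bijection with rational inverse, so it suffices to treat almost all weights of $B'$. We count dimensions over $\mathbb C$.

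If stabilizability fails, there are $\lambda\ne0$ and a vector $y$ with nonempty support $J\subseteq L$ such that
$$\sum_{i\in J}y_iB'_{ij}=\lambda y_j\qquad\text{for all }j.$$
For fixed $J$, the pair $(\lambda,y)$ has $|J|$ parameters, up to scaling of $y$.

Fix such a pair. For each $j\in J$, the right side is nonzero. The equation is then either unsolvable or a nontrivial affine constraint on the weights of the edges leaving $j$. There is also a vertex $j\notin J$ with an edge into $J$: take $j=T$ if $T\notin J$, and the assumed parent of $T$ otherwise. This gives one more constraint.

These $|J|+1$ constraints involve disjoint sets of weights. The failing weights therefore lie in a proper algebraic subset, whose real points have measure zero. There are only finitely many matchings and supports to consider. ∎

### A.4 Proof of Theorem 2

**Step 1: A companion matrix with few branching vertices.** We use a generalized companion matrix (see Eastman et al., 2014), indexed by the square-root splitting of Paterson and Stockmeyer (1973).

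Let $n=d-1$ and $r=\lceil\sqrt n\rceil$. Let $J$ consist of $n$ and the multiples of $r$ in $[n]$, so that $|J|\le r$. Define a matrix $C$ on $[n]$ as follows. Include the edges $i\to i+1$ for $1\le i<n$, each with weight $-1$. For each $k\in[n]$, let $j_k$ be the least element of $J$ with $j_k\ge k$, and include the back edge
$$j_k\to j_k-k+1.$$
This edge ends in $[r]$ and closes a cycle of length $k$, which is a self-loop when $k=1$.

Every back edge starts at or above $r$ and ends at or below $r$. Hence every cycle passes through $r$ and uses exactly one back edge. By (1),
$$\det(I-uC)=1-\sum_{k=1}^n\gamma_ku^k,$$
where the gains $\gamma_k$ can be chosen freely. Choose them so that this polynomial is $(1-u)^n$. All eigenvalues of $C$ then equal one.

Put $\mathcal N=\{r+1,\dots,n\}\setminus J$. Then
$$|\mathcal N|=n-r-|J|+1\ge d-2\lceil\sqrt d\rceil.$$
For $i\in\mathcal N$, the edge $i\to i+1$ is the only edge leaving $i$ and the only edge entering $i+1$.

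**Step 2: A unit diagonal.** Extend $C$ by a vertex $0$. Let row $0$ be $-e_0^\top$, and choose the rest of column $0$ so that every row sums to $-1$. This column vanishes in the rows above index $r$. The extended matrix, still denoted $C$, satisfies $C\mathbf 1=-\mathbf 1$, and its other eigenvalues equal one.

Let $y=(2-n,1,\dots,1)^\top$ and $W_1=C+\mathbf 1y^\top$. Then $W_1\mathbf 1=\mathbf 1$, and $W_1$ agrees with $C$ on the quotient by $\mathbf 1$. So all eigenvalues of $W_1$ equal one, and its trace is $d$.

The diagonal entries of $W_1$ with index above $r$ equal one. Its block on $\{0,\dots,r\}$ therefore has trace $r+1$. Apply (R1) to this block minus the identity. We obtain a change of basis on these coordinates alone that turns $W_1$ into a matrix $W$ with unit diagonal. Then $B=I-W$ is nilpotent and has zero diagonal.

**Step 3: Symmetry.** Let $\sigma$ be a permutation of $\mathcal N$. Define $\sigma'$ on $\mathcal N+1$ by $\sigma'(i+1)=\sigma(i)+1$. Extend both by the identity, and write $P_\sigma e_i=e_{\sigma(i)}$.

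Column $i\in\mathcal N$ of $C$ is $-e_{i+1}$, and all other columns vanish on $\mathcal N+1$. Hence $CP_\sigma=P_{\sigma'}C$. Also $y^\top P_\sigma=y^\top$ and $P_{\sigma'}\mathbf 1=\mathbf 1$, and the change of basis commutes with both permutations. Therefore $WP_\sigma=P_{\sigma'}W$, which gives
$$P_\sigma^\top BP_\sigma=I-P_\sigma^\top P_{\sigma'}W.$$
The left side is nilpotent with zero diagonal, and the right side shows that it belongs to $\mathcal B$.

Finally, take $T=n$, which every $\sigma$ fixes. Among the vertices $r+1,\dots,n$, the graph of $B$ has every edge except those of the path $r+1\to\dots\to n$. In particular, all these vertices belong to $L$, for every $\sigma$. A directed path has no nontrivial automorphism, so the $|\mathcal N|!$ local models have different graphs. Together with $|\mathcal B|\le d!$, this gives the estimate for $N_{\rm st}(d)$. ∎

### A.5 Proof of Lemma 1

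We need two facts relating cycles to principal minors. They are close to results of Lin and Sturmfels (2009) and of Hartfiel and Loewy (1984), respectively. We include short proofs.

**Lemma 3.** *For each $n$ there is $c_n$ such that every interventionally stable $n\times n$ matrix is diagonally similar to one whose entries have modulus at most $c_n$.*

*Proof.* Let $\lambda$ be the maximum of $1$ and the numbers $|\operatorname{gain}(c)|^{1/|c|}$ over all cycles $c$. Let $\phi_i$ be the largest absolute weight in $B/\lambda$ of a walk ending at $i$, including the empty walk. It is finite and positive, and $|B_{ij}|\phi_j/\phi_i\le\lambda$. So it suffices to bound $\lambda$.

Suppose that $\lambda\to\infty$ along a sequence of matrices. After this rescaling, a subsequence of the matrices $B/\lambda$ converges to a matrix with a cycle of gain $\pm1$. The nonempty principal minors of $B$ have modulus below one, so those of the limit vanish. But a shortest cycle of the limit has no chord, so the principal minor on its vertices is nonzero. This is a contradiction. ∎

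**Lemma 4.** *Color the vertices of a matrix with two colors, and suppose that some cycle uses both. Take a shortest such cycle, with color classes $U'$ and $J$ and gain $\gamma\ne0$. Then*
$$\chi_{U'\cup J}=\chi_{U'}\chi_J-\gamma\,u^{|U'|+|J|}.$$

*Proof.* In (1), the collections of one-colored cycles contribute $\chi_{U'}\chi_J$. By minimality, a two-colored cycle inside $U'\cup J$ visits every vertex. It remains to show that there is only one such cycle.

List the chosen cycle as $v_1\to\dots\to v_k\to v_1$, with $v_k$ and $v_1$ of different colors. An edge $v_i\to v_j$ with $j>i+1$ would give a shorter two-colored cycle. So a simple path in $U'\cup J$ starting at $v_1$ must visit $v_2,v_3,\dots$ in order. ∎

We now prove Lemma 1. Call $U$ the hub and the sets $I_j$ the petals. Suppose that there is a sequence of interventionally stable matrices containing the configuration with arbitrarily many petals.

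**Step 1: All petals look alike.** Identify each $U\cup I_j$ with a fixed index set of size $a+h$. By Lemma 3, the corresponding principal submatrices are diagonally similar to matrices in one compact set. Diagonal similarity preserves gains and principal minors. We discard petals by the pigeonhole principle, keeping their number unbounded, and pass to a subsequence. We may then assume that these representatives converge to one matrix $B^\infty$, uniformly in $j$.

Some cycle of $B^\infty$ meets both hub and petal, because a gain of modulus at least one survives the limit. Apply Lemma 4 to $B^\infty$ to obtain a nonempty part $U'$ of the hub, a nonempty part $J$ of the petal, and $\gamma\ne0$. In every matrix of the sequence, retain only $U'$ and the copy of $J$ in each petal.

**Step 2: All sets of petals of equal size look alike.** For a set $A$ of petals, let $B_A$ be the principal submatrix on $U'$ and those petals. If $|A|=n$, then $\det(I-uB_A)$ has degree at most $|U'|+n|J|$. By stability, its coefficients lie in a compact set that depends only on this bound.

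Given $r$, partition these compact sets, for $n\le r$, into finitely many cells of diameter at most $1/r$. Color each $A$ by the cell containing its polynomial. By Ramsey's theorem, every sufficiently late matrix in the sequence has $r$ petals on which each of these colorings is constant. Let $r\to\infty$ and pass to a diagonal subsequence. For each $n$, the polynomials $\det(I-uB_A)$ then converge to a polynomial $p_n$, uniformly over $|A|=n$. We have
$$\deg p_n\le|U'|+n|J|,\qquad p_0=\chi_{U'},\qquad p_1=\chi_{U'}\chi_J-\gamma u^{|U'|+|J|},\tag{3}$$
where $\chi$ refers to $B^\infty$.

**Step 3: The limits form a geometric sequence.** By (2), $\operatorname{tr}(B_A^k)$ converges, for $|A|=n$, to a number $\tau_k(n)$, and
$$\log p_n=-\sum_{k\ge1}\tau_k(n)u^k/k.$$
A closed walk of length $k$ visits at most $k$ petals. Hence
$$\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\operatorname{tr}(B_{A'}^k)=0\qquad\text{whenever }|A|>k.$$
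In the limit, the finite differences of $\tau_k$ at zero vanish at every order above $k$. So $\tau_k$ is a polynomial in $n$.

Stability gives $|\tau_k(n)|\le|U'|+n|J|$, so this polynomial is affine. It follows that
$$p_n=p_0\,g^n\quad\text{for all }n,\qquad\text{where } g=\frac{p_1}{p_0}=\chi_J-\frac{\gamma\,u^{|U'|+|J|}}{\chi_{U'}}.$$

Every $p_n$ is a polynomial, so the rational function $g$ has no pole in $\mathbb C$. Since $\chi_{U'}(0)=1$, this forces $\chi_{U'}\equiv1$. Then $\deg p_n=n(|U'|+|J|)$, which contradicts (3) for $n\ge2$. ∎

### A.6 Proof of Lemma 2

Write $\ell=2h+1$. Let $t-1$ be the integer given by Lemma 1 for hub size $h+1$ and petal size $h$.

A copy of $\Theta_{\ell,t}$ has perfect matchings $M_1,\dots,M_t$. The matching $M_i$ uses the $h+1$ odd-numbered edges of path $i$ and the $h$ even-numbered edges of every other path. Let $w_i>0$ be the product of the moduli of its entries, and choose $i$ to minimize $w_i$.

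The vertices of $B^{M_i}$ are the entries of $M_i$. Take those on path $i$ as the hub and those on each other path as a petal. For $j\ne i$, paths $i$ and $j$ form a cycle that alternates between $M_i$ and $M_j$. It gives a directed cycle of $B^{M_i}$ through the hub and petal $j$, whose gain has modulus $w_j/w_i\ge1$. By Lemma 1, $M_i$ is not interventionally stable. ∎

### A.7 Proof of Theorem 3

Fix $0<\varepsilon<1$. It suffices to prove the bound $m^{2\varepsilon m}$. Choose an odd $\ell=2h+1>4/\varepsilon$, take $t$ from Lemma 2, and let $s=th+1$. This is the size of a perfect matching of $\Theta_{\ell,t}$. Pad the matrix with zeros to size $m\times m$. Below, $m$ is large and all implicit constants depend only on $\varepsilon$.

**Step 1: Dense sets contain well-spread obstructions.** Let $G$ be any set of nonzero entries with $|G|\ge m^{1+\varepsilon}$, viewed as a bipartite graph on $2m$ vertices. Keep each vertex independently with probability
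$$q=m^{1+\varepsilon/4}/|G|.$$
From the induced subgraph, remove edge-disjoint copies of $\Theta_{\ell,t}$ by a fixed rule until none remains. In each removed copy, mark a perfect matching that is not interventionally stable, as provided by Lemma 2. A marked matching has $s$ entries, so it is not contained in any $s$-stable matching.

The induced subgraph has $q^2|G|=qm^{1+\varepsilon/4}$ edges and $2qm$ vertices in expectation. By (R3), the expected number of edges left at the end is at most
$$c_{\ell,t}(2m)^{1/\ell}\cdot2qm\le q^2|G|/2.$$
The expected number of marked matchings is therefore at least $q^2|G|/(2\ell t)$.

Let $\nu(M)$ be proportional to the probability that $M$ is marked. A nonempty set $F\subseteq G$ lies in at most one marked matching, since the copies are edge-disjoint. It lies in one only if $F$ is itself a matching and its $2|F|$ endpoints were all kept. Hence
$$\nu(\{M:F\subseteq M\})\le\frac{q^{2|F|}}{q^2|G|/(2\ell t)}=2\ell t\,\frac{(q^2)^{|F|-1}}{|G|}.$$

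**Step 2: One round of containers.** Apply (R4) with $p=q^2$ and $\kappa=2\ell t$. We have
$$1\le p|G|=m^{2+\varepsilon/2}/|G|\le m^{1-\varepsilon/2}.$$
The sets $F$ in (R4) have size at most $Cm^{1-\varepsilon/2}\le\delta|G|/2$. The $s$-stable matchings inside $G$ are therefore covered by
$$\exp\!\big(O(m^{1-\varepsilon/2}\log m)\big)$$
subsets of $G$, each of size at most $(1-\delta/2)|G|$.

**Step 3: Iteration.** Start with the set of all nonzero entries. Apply Step 2 repeatedly to every set of size at least $m^{1+\varepsilon}$. The process ends after $O(\log m)$ rounds. Every $s$-stable matching then lies in one of
$$\exp\!\big(O(m^{1-\varepsilon/2}\log^2m)\big)=e^{o(m)}$$
sets, each with fewer than $m^{1+\varepsilon}$ entries.

Suppose such a set has $a_i$ entries in row $i$. By the arithmetic–geometric mean inequality, it contains at most
$$\prod_{i=1}^m(1+a_i)\le(1+m^\varepsilon)^m$$
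matchings. The total is at most $e^{o(m)}(1+m^\varepsilon)^m\le m^{2\varepsilon m}$. ∎
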